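# Instance-Optimal Numerical Integration in Normed Spaces via a Lasso with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to reduce $n$ i.i.d. observations to a quadrature rule with few nodes, for integrands in an arbitrary normed space of bounded functions. We give each observation an independent exponential cost and solve one nonnegative Lasso. Our main result is that this rule is nearly optimal for each space and each distribution separately. Suppose that samples of every size up to $n$ can be described to accuracy $\varepsilon$ with $b\ge1$ bits, by any method, even one that knows the distribution. Then the Lasso returns, in expectation, $O(b\log(1/\varepsilon))$ nodes and an error $O(\varepsilon\log(1/\varepsilon))$. No quadrature rule can improve both bounds in general. In particular, the Lasso matches exhaustive search over the nodes up to logarithmic factors, without any spectral, smoothness or incoherence assumption. In reproducing kernel Hilbert spaces it attains the optimal spectral rates without computing leverage scores.

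## 1 Introduction

When an integrand is expensive to evaluate, the cost of integrating it is driven by the number of nodes. Let $\rho$ be a probability measure on a space $\mathcal X$, and let $\mathcal H$ be a normed space of real functions on $\mathcal X$ with unit ball $B$. We want to approximate $\mathrm I(f)=\int f\,d\rho$ uniformly over $B$, so we measure errors by $\|\Lambda\|_*=\sup_{f\in B}|\Lambda(f)|$.

**Quadratures from empirical data.** The measure is known only through i.i.d. samples $X_1,\dots,X_n$. For $N\le n$ and $w\in\mathbb R^n$, put
$$\hat{\mathrm I}_N(f)=\frac1N\sum_{i\le N}f(X_i),\qquad \mathrm I_w(f)=\sum_{i\le n}w_if(X_i),\qquad \hat{\mathcal E}(w)=\|\hat{\mathrm I}_n-\mathrm I_w\|_* .$$
The rule $\mathrm I_w$ has $\|w\|_0$ nodes, where $\|w\|_0$ counts the nonzero weights. Its worst-case error satisfies
$$\|\mathrm I-\mathrm I_w\|_*\le\|\mathrm I-\hat{\mathrm I}_n\|_*+\hat{\mathcal E}(w).\tag{1}$$
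The first term is the Monte-Carlo error. The second is the price of compression.

**Objective.** We look for one tractable procedure whose trade-off between $\|w\|_0$ and $\hat{\mathcal E}(w)$ is nearly the best possible for the pair $(\mathcal H,\rho)$ at hand, whatever that pair is.

### 1.1 Quadratures and Other Summaries

Chatalic, Schreuder, De Vito and Rosasco (2023) formulate this compression problem for normed spaces and treat the case of a reproducing kernel Hilbert space (RKHS). They sample the nodes by leverage scores and bound the error through the spectrum of the covariance operator. Bounds of this kind are sharp for the worst instance with a given spectrum. They leave open whether another method could do much better on the given instance.

To address this question we admit a very large class of competitors, modelled on the compression schemes of Littlestone and Warmuth (1986).

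**Definition 1.1 (Summary).** An *encoder* maps $(X_1,\dots,X_N)$ to a subsequence of at most $m$ of these points and a finite binary string. A *decoder* maps the subsequence and the string to a function $\Lambda:B\to\mathbb R$. Both maps are measurable. They may depend on $\mathcal H$, $\rho$ and $N$, and may share a random seed independent of the data. The pair is an *$(m,b,\varepsilon)$-summary at size $N$* if the expected length of the string is at most $b$ and $\mathbf E\|\Lambda-\hat{\mathrm I}_N\|_*\le\varepsilon$.

Up to rounding, this covers rules with arbitrary signed weights, synthetic nodes, linear sketches and nonlinear data structures. Their running time is not restricted.

### 1.2 Summary of Contributions

- We introduce a rule with nonnegative weights, obtained from one convex program with random costs.
- We prove that on every instance it competes with every summary, up to logarithmic factors in the accuracy.
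- We show that its competitive ratio against summaries made of bits has the best order attainable by any quadrature rule.
- In an RKHS, we remove the logarithmic losses from the guarantees of Chatalic et al. (2023).

**Layout.** Section 2 describes the algorithm. Section 3 states the main results and reviews earlier work. Section 4 presents the steps of the analysis, and the proofs are in the appendix.

## 2 An Algorithm Based on Random Costs

### 2.1 Choice of the Costs

Draw independent standard exponential variables $\xi_1,\dots,\xi_n$, independently of the data. No importance scores are computed.

### 2.2 Choice of the Nodes and Weights

Given $t>0$, take any measurable choice of
$$\hat w\in\operatorname*{arg\,min}_{w\in[0,\infty)^n}\ t\,\hat{\mathcal E}(w)+n\sum_{i=1}^n\xi_iw_i .\tag{2}$$
The objective is continuous and coercive, so a minimizer exists. The nodes are the points with $\hat w_i>0$.

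The randomness is essential. With equal costs and orthonormal features, every minimizer is a constant vector, so the rule keeps either all the points or none.

**Complexity.** Problem (2) is convex. A subgradient of $\hat{\mathcal E}$ is obtained by maximizing a linear functional over $B$. In an RKHS with Gram matrix $K_n$,
$$\hat{\mathcal E}(w)^2=(w-\tfrac1n\mathbf 1)^\top K_n(w-\tfrac1n\mathbf 1),$$
so (2) is a second-order cone program. Its cost is polynomial in $n$, but higher than that of leverage score sampling. Both $\|\hat w\|_0$ and $\hat{\mathcal E}(\hat w)$ are observable, so $t$ can be tuned on a dyadic grid.

## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (Independent samples).** The points $X_1,\dots,X_n$ are i.i.d. with law $\rho$.

**Assumption 3.2 (Bounded evaluations).** The functions in $B$ are measurable and bounded by a constant $K$. There is a countable set $B_0\subset B$ such that every $f\in B$ is a pointwise limit of a sequence in $B_0$.

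The second condition only serves measurability, and suprema over $B$ are understood to be taken over $B_0$. Both assumptions are in force throughout. The letter $C$ denotes absolute constants, which we have not optimized.

### 3.2 Main Rates

For $0<\varepsilon\le K/2$, write $J=\lceil\log_2(K/\varepsilon)\rceil$.

**Theorem 3.3 (Main result).** Suppose that an $(m,b,\varepsilon)$-summary exists at every size $N\le n$. Then, for every $t>0$,
$$\mathbf E\big[\|\hat w\|_0+t\,\hat{\mathcal E}(\hat w)\big]\le C\,J\,\big(1+b+mJ+t\varepsilon\big).$$
In particular, the choice $t=(1+b+mJ)/\varepsilon$ gives
$$\mathbf E\|\hat w\|_0\le CJ(1+b+mJ),\qquad \mathbf E\,\hat{\mathcal E}(\hat w)\le CJ\varepsilon .$$

The bound does not involve $n$, a dimension, or the geometry of $\mathcal H$.

The most important competitor is exhaustive search over nodes and signed weights. Its error, uniformly in the sample size, is
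$$e_m=\max_{N\le n}\ \mathbf E\min_{w\in\mathbb R^N,\ \|w\|_0\le m}\|\hat{\mathrm I}_N-\mathrm I_w\|_* .$$

**Corollary 3.4 (Best subset selection).** If $m\ge1$ and $e_m\le\varepsilon\le K/4$, then $t=mJ/\varepsilon$ gives
$$\mathbf E\|\hat w\|_0\le CmJ^2,\qquad \mathbf E\|\mathrm I-\mathrm I_{\hat w}\|_*\le\mathbf E\|\mathrm I-\hat{\mathrm I}_n\|_*+CJ\varepsilon .$$

Thus, if any method compresses samples from $\rho$ at the rate $m^{-\alpha}$ uniformly in their size, then (2) does so too, up to powers of $\log m$ and with nonnegative weights.

**Optimality.** The leading factor $J$ in Theorem 3.3 cannot be reduced by any choice of nodes and weights.

**Theorem 3.5 (Lower bound).** Let $b,J\ge1$ be integers and $\varepsilon>0$. There is a pair $(\mathcal H,\rho)$ satisfying Assumption 3.2 with $K=2^J\varepsilon$ such that:

- a $(0,11b,\varepsilon)$-summary exists at every size;
- for $t=8b/\varepsilon$, with probability tending to one as $n\to\infty$, every $w\in\mathbb R^n$ satisfies $\|w\|_0+t\,\hat{\mathcal E}(w)\ge bJ$.

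We do not know whether the second factor $J$ in the term $mJ^2$ is necessary.

**Example 3.6 (Faster than the spectral rate).** Take the kernel $\mathbf 1\{x=y\}$ on $\mathbb N$ and $\rho(i)\asymp i^{-a}$ with $a>1$. The covariance eigenvalues are the $\rho(i)$, so spectral bounds give the rate $m^{-a/2}$.

Consider the rule that keeps the empirical masses of $1,\dots,m$, and also keeps the other observations when there are at most $m$ of them. Let $p=\sum_{i>m}\rho(i)$. If $Np\le m/2$, this rule is exact except with probability at most $e^{-m/6}$. Otherwise its mean squared error is at most $\sum_{i>m}\rho(i)^2+p/N=O(m^{1-2a})$. Hence $e_{2m}=O(m^{1/2-a})$, and (2) attains this faster rate up to logarithms.

**Remark 3.7 (The role of smaller samples).** The competitor must work at all sizes $N\le n$, which is the usual form of a coreset or sketching guarantee. We do not compete with rules that approximate a known $\mathrm I$ without approximating its samples.

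Finding the best rule for one arbitrary dataset is a harder problem, since it contains sparse linear regression. Take the linear kernel and the points $\pm a_1,\dots,\pm a_p$. Add the points $y+v_l$ for $l\le p+1$, where the $v_l$ are the vertices of a centred simplex in new coordinates. An exact rule with at most $p$ nodes gives weight zero to every $y+v_l$. The smallest such rule therefore yields the sparsest representation of $y$ by the $a_i$, which is NP-hard to find (Natarajan 1995).

### 3.3 Related Work

In the table, $\sigma_j$ denotes the covariance eigenvalues.

| Method | Space | Weights | Error with about $m$ nodes |
|---|---|---|---|
| Leverage scores (Chatalic et al. 2023) | RKHS | signed | $(\log m/m)^{1/(2\gamma)}$ if $\sigma_j\lesssim j^{-1/\gamma}$ |
| Compressed random rules (Neumayer et al. 2026) | RKHS | nonnegative | $(\frac1m\sum_{j>m}\sigma_j)^{1/2}$ |
| Exactness on a subspace (Novak 1986) | any | nonnegative | uniform-norm Kolmogorov width |
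| This work | any | nonnegative | $e_m$, up to logarithms |

**Random designs.** Spectral guarantees are known for leverage scores (Bach 2017), volume sampling (Belhadji et al. 2020), randomly pivoted Cholesky (Epperly and Moreno 2023) and recombination (Hayakawa et al. 2022). The sharp bound for a given spectrum follows from Dolbeault et al. (2023) for signed weights. Neumayer et al. (2026) obtain it with nonnegative weights.

**Greedy and discrepancy methods.** Siegel and Xu (2022) bound the error of the orthogonal greedy algorithm by entropy numbers. Karnin and Liberty (2019) and Carrell et al. (2025) obtain coresets from discrepancy. See Krieg and Ullrich (2026) for bounds by widths and entropy, and Ullrich (2026) for integration against the worst measure.

**Convex relaxations.** Linear programs and $\ell_1$ penalties have been used to select nodes by Ryu and Boyd (2015) and Gauthier and Suykens (2018). Multerer et al. (2023) note that the plain Lasso can fail to be sparse in this problem. Meinshausen and Bühlmann (2010) use random penalties for variable selection.

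**Coresets and sketches.** Subsampling is known to be a nearly optimal sketch, in the worst case over datasets, for particular classes such as itemset frequencies (Liberty et al. 2016) and graph cuts (Carlson et al. 2019).

**Tools.** The conditioning behind Theorem 4.1 adapts the argument of Dyer, Frieze and McDiarmid (1986) for linear programs with random costs. Related identities appear in boundary estimation (Reiß and Selk 2017). The polynomial $W$ below collects the $\ell_1$-intrinsic volumes of Leinster (2012). Volumes of coordinate projections were related to shattering by Vershynin (2005). Lemma 4.5 is a standard decoding argument, applied given a larger sample as in Steinke and Zakynthinou (2020).

**Summary.** The guarantees above are expressed through a complexity parameter or a worst case. We know of no published rule shown to compete with all compression methods on every space and distribution.

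## 4 Theoretical Analysis

We first bound the output of (2) by volumes, which suffices in an RKHS. We then replace the volumes by an effective dimension, and show that every summary must pay for this dimension.

### 4.1 Quadratures and Random Obstacles

Fix the data and let $L\subset\mathbb R^n$ be the closure of $\{\frac tn(f(X_i))_{i\le n}:f\in B\}$. The dual of (2) maximizes $\sum_iz_i$ over $z\in L$, below the obstacles $z_i\le\xi_i$. Every node is a point where the solution touches its obstacle.

For a nonempty compact convex $D\subset\mathbb R^n$ and $S\subset[n]$, let $P_SD$ be the coordinate projection of $D$ on $\mathbb R^S$. Let $v_S(D)$ be its $|S|$-dimensional volume, with $v_\emptyset=1$, and put
$$W(D)=\sum_{S\subset[n]}v_S(D).$$

**Theorem 4.1.** For every dataset and every $\theta\ge1$,
$$\mathbf E_\xi\big[\theta^{\|\hat w\|_0}e^{t\hat{\mathcal E}(\hat w)}\big]\le W(\theta L).$$

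### 4.2 Rates in Reproducing Kernel Hilbert Spaces

**Corollary 4.2.** Let $\mathcal H$ be a separable RKHS with covariance eigenvalues $\sigma_j$. Then $\mathbf E\|\mathrm I-\mathrm I_{\hat w}\|_*=O(n^{-1/2})$ in both of the following cases.

- If $\sigma_j=O(j^{-1/\gamma})$ with $\gamma<1$, take $t=n^{\gamma+1/2}$. Then $\mathbf E\|\hat w\|_0=O(n^\gamma)$.
- If $\sigma_j=O(e^{-\beta j})$ with $\beta>0$, take $t=n$. Then $\mathbf E\|\hat w\|_0=O(\log n)$.

Chatalic et al. (2023) reach the error $(\log n/n)^{1/2}$ with $n^\gamma\log^{1-\gamma}n$ and $\log^2n$ nodes, respectively. The existence of rules with the rates above is already known (Neumayer et al. 2026). The corollary shows that (2) finds them.

### 4.3 An Effective Dimension for Normed Spaces

Points $(x_i)_{i\in A}$ are *shattered with margins* $h_i>0$ if
$$\sup_{f\in B}\sum_{i\in A}u_if(x_i)\ge\sum_{i\in A}|u_i|h_i\qquad\text{for all }u\in\mathbb R^A .$$
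Equivalently, the closure of $\{(f(x_i))_{i\in A}:f\in B\}$ contains $\prod_{i\in A}[-h_i,h_i]$. With equal margins this is fat-shattering (Kearns and Schapire 1994). We use random margins.

**Definition 4.3.** The *effective dimension* $\hat d(t)$ is the expectation, over $\xi$, of the largest number of observations that are shattered with margins $n\xi_i/t$.

**Theorem 4.4.** For every dataset, $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the costs,
$$\|\hat w\|_0+t\,\hat{\mathcal E}(\hat w)\le C\big(\hat d(t)+\log(2/\delta)\big).$$

The proof compares two estimates for a body $D$ of small $\ell_1$-radius. If $\log W(D)$ is much larger than the radius, convexity forces it to grow quickly under dilation (Lemma D.1). On the other hand, the effective dimension limits this growth (Lemma D.2).

### 4.4 Lower Bounds for Summaries

**Lemma 4.5.** Suppose that $(m,b,\varepsilon)$-summaries exist at all sizes up to $N$. Let $F$ be the largest number of points among $X_1,\dots,X_N$ that are shattered with the constant margin $s$. Then
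$$\mathbf EF\le5\Big(2+2b+m\log\big(e+\tfrac{eN}m\big)+\frac{N\varepsilon}s\Big),$$
where the third term is zero if $m=0$.

Theorem 3.3 follows by applying this lemma to each dyadic range of the random margins.

## 5 Conclusion

For i.i.d. data, a weighted subsample is as good as any other summary up to logarithmic factors, and one convex program finds it. This holds for each space and each distribution. Two questions remain: whether $J^2$ can be replaced by $J$ in Corollary 3.4, and whether (2) can be solved in an RKHS at the cost of leverage score sampling.

## Structure of the Appendix

Appendix A fixes notation and Appendix B gives a deterministic bound. Appendix C proves the statements above, using two geometric lemmas proved in Appendix D.

## A Additional Notations

A *body* is a nonempty compact convex set $D=-D$ in $\mathbb R^n$, possibly with empty interior. We write $z_+$ for the coordinatewise positive part, and set
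$$\operatorname{sh}(D,h)=\max\Big\{|A|:\prod_{i\in A}[-h_i,h_i]\subset P_AD\Big\}.$$
Then $\hat d(t)=\mathbf E\operatorname{sh}(L,\xi)$. For an integer $c\ge1$,
$$\mathbf E\operatorname{sh}(D,\xi/c)\le c\,\mathbf E\operatorname{sh}(D,\xi).\tag{3}$$
Indeed, $\xi/c$ has the law of the coordinatewise minimum of $c$ independent copies of $\xi$, and a shattered set can be split according to the copy attaining the minimum.

Adding a segment of length $a$ in direction $i$ to a convex set increases its volume by $a$ times the volume of its projection along $i$. By induction, for a box $R\subset\mathbb R^S$ with side lengths $a_i$,
$$\operatorname{vol}(P_SD+R)=\sum_{A\subset S}v_A(D)\prod_{i\in S\setminus A}a_i .\tag{4}$$

Equip the disjoint union of the spaces $\mathbb R^S$ with the sum of their Lebesgue measures. Let $Q_D$ be the law of a pair $(S,y)$ with density $\mathbf 1\{y\in P_SD\}/W(D)$, and put $\mu(D)=\mathbf E_{Q_D}|S|$. Since $W(\lambda D)=\sum_S\lambda^{|S|}v_S(D)$,
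$$\lambda\frac{d}{d\lambda}\log W(\lambda D)=\mu(\lambda D),\qquad e^{\mu(D)}\le\mathbf E_{Q_D}e^{|S|}\le W(eD).\tag{5}$$
For $y\in P_SD$, the *lift* $z(S,y)$ is the point of least Euclidean norm in $\{z\in D:z_S=y\}$. It is a Borel function of $y$.

## B Deterministic Error Bound

Call $z'$ *better* than $z$ if it has a larger coordinate sum, or the same sum and a smaller Euclidean norm. Every nonempty compact convex set has a unique best point.

If $z'$ is better than $z$, so is every point of the segment $(z,z']$. This gives a **locality** property: if a compact convex set agrees with a larger one near its best point, then the two sets have the same best point.

For a body $D$, let $\hat z$ be the best point of $\{z\in D:z\le\xi\}$, and set
$$T=\{i:\hat z_i=\xi_i\},\qquad \Psi_D=|T|+\|\hat z_+\|_1 .$$

**Lemma B.1.** For $D=L$, every solution of (2) is supported in $T$ and satisfies $t\hat{\mathcal E}(\hat w)\le\|\hat z_+\|_1$.

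*Proof.* With $u=nw$, the objective of (2) equals
$$\max_{z\in L}\Big[\sum_iz_i+\langle u,\xi-z\rangle\Big].$$
By the minimax theorem, its minimum over $u\ge0$ is $\sum_i\hat z_i$. Hence $t\hat{\mathcal E}(\hat w)\le\sum_i\hat z_i\le\|\hat z_+\|_1$. Taking $z=\hat z$ in the maximum gives $\langle n\hat w,\xi-\hat z\rangle\le0$, so $\hat w$ vanishes outside $T$. ∎

## C Proofs of the Main Results

### C.1 Proofs for Sections 4.1 and 4.2

**Proof of Theorem 4.1.** By Lemma B.1, it suffices to show that for every body $D$,
$$\mathbf E\big[\theta^{|T|}e^{\|\hat z_+\|_1}\big]\le W(\theta D).\tag{6}$$
Fix $S$. For $y\in(0,\infty)^S$, let $\zeta(y)$ be the best point of $\{z\in D:z_S\le y\}$, which is a Borel function of $y$.

On the event $\{T=S\}$, locality gives $\hat z=\zeta(\xi_S)$. On this event we also have $\xi_S=\hat z_S\in P_SD$, and $\xi_i>\zeta_i(\xi_S)$ for all $i\notin S$. Given $\xi_S=y$, these last inequalities hold with probability $\exp(-\sum_{i\notin S}\zeta_i(y)_+)$. Therefore
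$$\mathbf E\big[e^{\|\hat z_+\|_1}\mathbf 1_{T=S}\big]\le\int_{P_SD\cap(0,\infty)^S}e^{\|y\|_1+\sum_{i\notin S}\zeta_i(y)_+}\;e^{-\sum_{i\notin S}\zeta_i(y)_+}\;e^{-\|y\|_1}\,dy\le v_S(D).$$
Multiply by $\theta^{|S|}$ and sum over $S$. ∎

**Proof of Corollary 4.2.** The unit ball of $\mathbb R^k$ has volume at most $\sqrt{(2\pi)^k/k!}$. For $|S|=k$, the set $P_SL$ is an ellipsoid, and
$$v_S(L)\le(t/n)^k\sqrt{(2\pi)^k\det(K_n)_{SS}/k!}\,.$$
Let $\lambda>0$ and $x=\theta t\sqrt{2\pi\lambda}$. By Cauchy–Schwarz and $\binom nk\le n^k/k!$,
$$W(\theta L)^2\le\sum_S\det\Big(\frac{(K_n)_{SS}}{n\lambda}\Big)\sum_k\frac{x^{2k}}{k!^2}\le\det\Big(I+\frac{K_n}{n\lambda}\Big)e^{2x}.$$
The determinant equals $\det(I+\hat\Sigma/\lambda)$, where $\hat\Sigma$ is the empirical covariance operator. Apply Hadamard's inequality to it in an eigenbasis of $\mathbf E\hat\Sigma$. Theorem 4.1 and Jensen's inequality then give
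$$\mathbf E\big[\|\hat w\|_0\log\theta+t\hat{\mathcal E}(\hat w)\big]\le\frac12\sum_j\log(1+\sigma_j/\lambda)+\theta t\sqrt{2\pi\lambda}.$$
Under polynomial decay, $\theta=e$ and $\lambda=1/n$ make the right side $O(n^\gamma)$. Under exponential decay, $\theta=n$ and $\lambda=n^{-4}$ make it $O(\log^2n)$. Conclude with (1) and $\mathbf E\|\mathrm I-\hat{\mathrm I}_n\|_*\le K/\sqrt n$. ∎

### C.2 Proof of Theorem 4.4

Set
$$d=7200\,\hat d(t),\qquad r=5\big(16d+\log(2/\delta)\big),\qquad D=\{z\in L:\|z\|_1\le r\},$$
and let $\omega(\lambda)=\log W(\lambda D)$.

For $\lambda\le e$ we have $\operatorname{sh}(\lambda D,\xi/800)\le\operatorname{sh}(L,\xi/2400)$. Lemma D.2 and (3) thus give $\mu(\lambda D)\le d+\lambda r/25$. Integrating (5),
$$\omega(\lambda')\le\omega(\lambda)+d\log(\lambda'/\lambda)+\lambda'r/25\qquad(0<\lambda\le\lambda'\le e).\tag{7}$$

Let $\lambda_0=1/2000$. Lemma D.1, applied to $\lambda_0D$, reads
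$$3\omega(\lambda_0)\le\log2+216\lambda_0r+2\omega(27\lambda_0).$$
Bounding the last term by (7), we obtain $\omega(\lambda_0)\le\log2+7d+0.11r$. A second use of (7) gives
$$\omega(e)\le\log2+16d+r/4 .$$
By (6) with $\theta=e$ and Markov's inequality, with probability at least $1-\delta$,
$$\Psi_D\le\omega(e)+\log(1/\delta)\le0.45\,r .$$

On this event, let $\hat z$ be the best feasible point for $D$. The origin is feasible, so $\sum_i\hat z_i\ge0$, and hence $\|\hat z\|_1\le2\|\hat z_+\|_1<r$. By locality, $\hat z$ is also the best feasible point for $L$. So $\Psi_L=\Psi_D\le0.45r$, and Lemma B.1 concludes the proof. ∎

### C.3 Proof of Lemma 4.5

Let $A\subset[N]$ index a largest shattered set, taking the lexicographically first one, so that $|A|=F$. Draw independent fair bits $\tau_1,\dots,\tau_N$ and put $N'=\sum_i\tau_i$. Given $\tau$, the points with $\tau_i=1$ form an i.i.d. sample of size $N'$. Apply the summary at size $N'$ to them, and call the decoded function $\Lambda$. If $N'=0$, take $\Lambda=0$.

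Let the message $M$ consist of $N'$, the set of indices of the stored points, and the string. Let $\mathcal G$ consist of $X_1,\dots,X_N$, the seeds and $(\tau_i)_{i\notin A}$. Given $\mathcal G$, the vector $\tau_A$ is uniform on $\{0,1\}^A$. Writing $H$ for conditional entropy in nats,
$$\mathbf EF\,\log2=H(\tau\mid\mathcal G)\le H(M\mid\mathcal G)+H(\tau\mid M,\mathcal G).\tag{8}$$
We bound both terms with Gibbs' inequality: $H(Y)\le\mathbf E[-\log q(Y)]$ for every probability mass function $q$.

*The message.* Given $\mathcal G$, the count $N'$ takes at most $F+1$ values. The index set takes at most $(e+eN/m)^m$ values. For the string, use the law that gives mass $2^{-2\ell-1}$ to each string of length $\ell$. Since $\log(F+1)\le1+F/6$,
$$H(M\mid\mathcal G)\le\mathbf EF/6+2+2b+m\log(e+eN/m).$$

*The remaining uncertainty.* Among the bit vectors that agree with $\tau$ outside $A$, let $\hat\tau$ be the first minimizer of $\sup_{f\in B}|N'\Lambda(f)-\sum_i\hat\tau_if(X_i)|$. It is a function of $(M,\mathcal G)$. Shattering and the triangle inequality give
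$$s\|\hat\tau-\tau\|_1\le\sup_{f\in B}\sum_i(\hat\tau_i-\tau_i)f(X_i)\le2\sup_{f\in B}\Big|N'\Lambda(f)-\sum_i\tau_if(X_i)\Big|.$$
The right side has expectation at most $2\varepsilon\,\mathbf EN'=N\varepsilon$. Taking $q(\tau_A)$ proportional to $e^{-\|\hat\tau-\tau\|_1}$ gives
$$H(\tau\mid M,\mathcal G)\le\mathbf EF\,\log(1+1/e)+N\varepsilon/s .$$
Insert both bounds in (8) and use $\log2-\log(1+1/e)-1/6>1/5$. ∎

### C.4 Proofs for Section 3.2

**Proof of Theorem 3.3.** Integrating the tail bound of Theorem 4.4 gives
$$\mathbf E\big[\|\hat w\|_0+t\hat{\mathcal E}(\hat w)\big]\le C\big(1+\mathbf E\hat d(t)\big).$$
It remains to bound $\mathbf E\hat d(t)$.

The margins $h_i=n\xi_i/t$ have density at most $t/n$. An observation with $h_i>K$ belongs to no shattered set. The expected number of observations with $h_i\le\varepsilon$ is at most $t\varepsilon$. All other observations lie in one of the groups
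$$G_j=\{i:s_j<h_i\le2s_j\},\qquad s_j=2^{j-1}\varepsilon,\qquad 1\le j\le J,$$
whose sizes satisfy $\mathbf E|G_j|\le ts_j\le tK$.

The part of a shattered set that lies in $G_j$ is shattered with the constant margin $s_j$. Given $\xi$, the observations in $G_j$ are i.i.d., so Lemma 4.5 applies with $N=|G_j|$ and $s=s_j$. We now average over $\xi$. We have $\mathbf E|G_j|\,\varepsilon/s_j\le t\varepsilon$ and, by concavity,
$$\mathbf E\,m\log\Big(e+\frac{e|G_j|}m\Big)\le m\log\frac K\varepsilon+m\log\Big(e+\frac{et\varepsilon}m\Big)\le2mJ+t\varepsilon .$$
Summing over the groups,
$$\mathbf E\hat d(t)\le t\varepsilon+10J(1+b+mJ+t\varepsilon).\qquad∎$$

**Proof of Corollary 3.4.** The zero rule has error at most $K$, so an optimal $m$-node rule has dual norm at most $2K$. In the span of the evaluations at its nodes, the ball of radius $2K$ is covered by an $\varepsilon$-net with at most $(1+6K/\varepsilon)^m$ elements. Such a net is obtained measurably from the nodes by greedily extracting an $\varepsilon$-separated family from the rules with rational weights and dual norm below $3K$.

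Store the nodes and the index of the nearest element of the net. This is an $(m,CmJ,2\varepsilon)$-summary at every size $N\le n$. Apply Theorem 3.3 and (1). ∎

**Proof of Theorem 3.5.** Let $\mathcal X=[J]\times[b]$, let $\rho(j,l)$ be proportional to $2^{-j}$, and set
$$B=\Big\{f:|f(x)|\le\frac{\varepsilon}{4b\rho(x)}\ \text{ for all }x\Big\}.$$
Since $\rho(x)\ge2^{-J}/b$, these functions are bounded by $2^J\varepsilon$. For a signed measure $\nu$,
$$\|\nu\|_*=\frac{\varepsilon}{4b}\sum_x\frac{|\nu(x)|}{\rho(x)} .$$

In a sample of size $N$, let $N_x$ be the count of $x$, and let $p_x=N\rho(x)$. The encoder transmits the counts of all $x$ with $p_x<1$. The decoder assigns mass $N_x/N$ to these points and mass $\rho(x)$ to the others. The values $p_x$ form a geometric sequence in which each value is repeated $b$ times. So the expected error is at most
$$\frac\varepsilon{4b}\sum_{p_x\ge1}p_x^{-1/2}\le\frac{\varepsilon}{4(1-2^{-1/2})}\le\varepsilon .$$
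A nonnegative integer variable with mean $p$ has entropy at most $\log(1+p)+p\log(1+1/p)\le2\sqrt p$. The transmitted counts therefore have entropy at most $2b/(1-2^{-1/2})$ nats, which is below $10b$ bits. A Shannon code has expected length at most $11b$.

Finally, with probability tending to one, every count in a sample of size $n$ is at least $n\rho(x)/2$. Each of the $bJ$ points of $\mathcal X$ is then either a node or contributes at least $\varepsilon/(8b)=1/t$ to $\hat{\mathcal E}(w)$. ∎

## D Auxiliary Results

In this appendix, $D$ is a body contained in $\{\|z\|_1\le r\}$, with $r>0$.

### D.1 Growth Forced by Convexity

**Lemma D.1.** $W(D)^3\le2e^{216r}\,W(27D)^2$.

*Proof.* Let $q_i=Q_D(i\in S)$, so that $\sum_iq_i=\mu(D)$. Draw three independent pairs $(S_a,y_a)$ from $Q_D$. Let $Z_a$ be their lifts and put $Y=Z_1+Z_2+Z_3\in3D$. Set
$$U=\{(a,i):i\in S_a\}\subset[3]\times[n],\qquad y=(y_{a,i})\in\mathbb R^U .$$
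The pair $(U,y)$ has density at most $W(D)^{-3}$. Almost surely $q_i>0$ for all $(a,i)\in U$.

For $i\in S_a$ we have $|y_{a,i}-Y_i|\le\sum_{a'\ne a}|Z_{a',i}|$, and each $Z_{a'}$ in this sum is independent of $S_a$. Hence
$$\mathbf E\sum_{(a,i)\in U}\frac{|y_{a,i}-Y_i|}{q_i}\le\sum_a\sum_{a'\ne a}\mathbf E\|Z_{a'}\|_1\le6r .$$
With probability at least $1/2$, this sum is at most $12r$. On that event, round $9(y_{a,i}-Y_i)/q_i$ to a nearest integer $k_{a,i}$. Rounding at most doubles absolute values, so $\|k\|_1\le216r$. For a given $U$, the number of such vectors $k$ is at most
$$e^{216r}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^{|U|}\le e^{216r}3^{|U|}.$$

Let $\tilde D=\{(z,z,z):z\in3D\}\subset\mathbb R^{[3]\times[n]}$. Given $U$ and $k$, the vector $y$ lies in a fixed translate of $P_U\tilde D$ plus a box with sides $q_i/9$. By (4),
$$\tfrac12W(D)^3\le e^{216r}\sum_U3^{|U|}\sum_{A\subset U}v_A(\tilde D)\prod_{(a,i)\in U\setminus A}\frac{q_i}9\le e^{216r}\,W(3\tilde D)\prod_{a,i}\Big(1+\frac{q_i}3\Big).$$
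By (5), the product is at most $e^{\mu(D)}\le W(27D)$.

If $A$ contains two pairs with the same second entry, then $v_A(\tilde D)=0$. Otherwise $v_A(\tilde D)=3^{|S|}v_S(D)$, where $S$ is the set of second entries, and each $S$ arises from $3^{|S|}$ sets $A$. Thus $W(3\tilde D)=W(27D)$. ∎

### D.2 Growth Limited by Shattering

We use two classical results.

- **Density bound** (Haussler, Littlestone and Warmuth 1994). If $V\subset\{0,1\}^k$ has VC dimension $d$, then at most $d|V|$ edges of the cube have both ends in $V$.
- **Harris inequality** (Last and Penrose 2017, Chapter 20). Let $\Pi$ be a Poisson process, $g$ a bounded increasing function of $\Pi$, and $\mathcal A$ a decreasing event of positive probability. Then $\mathbf E[g\mid\mathcal A]\le\mathbf Eg$.

**Lemma D.2.** $\mu(D)\le3\,\mathbf E\operatorname{sh}(D,\xi/800)+r/25$.

*Proof.* For a pair $(S,y)$, let $g(S,y)=\operatorname{sh}(D,h)$, where $h_i=|y_i|/400$ for $i\in S$ and $h_i=\infty$ otherwise.

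*Step 1: an involution.* Cut each interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, into 100 equal half-open pieces. Exchange the first and second pieces by translation, then the third and fourth, and so on. Extend this map oddly to an involution $\iota$ of $\mathbb R\setminus\{0\}$. It preserves Lebesgue measure. The displacement $\ell(x)=|\iota x-x|$ is constant on each dyadic interval and satisfies
$$|x|/200\le\ell(x)\le|x|/100 .$$
Let $\iota_i$ denote $\iota$ acting on coordinate $i$.

*Step 2: moves that stay in the body.* Fix $S$. Outside a null set, an orbit $O$ of the maps $(\iota_i)_{i\in S}$ in $\mathbb R^S$ is the vertex set of a box with sides $\ell(y_i)$, for any $y\in O$. We may thus view $O\cap P_SD$ as a subset of $\{0,1\}^S$.

If this subset shatters $A\subset S$, then by convexity $P_AD$ contains a box with sides $\ell(y_i)$, $i\in A$. By symmetry and convexity it also contains the centred box with these sides. So the VC dimension of $O\cap P_SD$ is at most $g(S,y)$ for every $y\in O$. Apply the density bound on each orbit and integrate:
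$$\int_{P_SD}\#\{i\in S:\iota_iy\in P_SD\}\,dy\le2\int_{P_SD}g(S,y)\,dy .\tag{9}$$

*Step 3: moves that leave the body.* Write $S=S'\cup\{i\}$ with $i\notin S'$, and fix $y'\in P_{S'}D$. The values $x$ with $(y',x)\in P_SD$ form an interval $[\alpha,\beta]$, which contains the coordinate $z_i(S',y')$ of the lift.

Suppose $x\in[\alpha,\beta]$ and $\iota x\notin[\alpha,\beta]$. Then an endpoint $c$ lies between $x$ and $\iota x$, hence in the same dyadic interval, and so $|x-c|\le|c|/100$. The set of such $x$ therefore has measure at most
$$\frac{|\alpha|+|\beta|}{100}\le\frac{|z_i(S',y')|+\beta-\alpha}{50}.$$
Integrate over $y'$, and sum over $S'$ and $i\notin S'$. The lift does not depend on $i$ and has $\ell_1$-norm at most $r$. The length $\beta-\alpha$ integrates to $v_S(D)$. This yields
$$\sum_S\int_{P_SD}\#\{i\in S:\iota_iy\notin P_SD\}\,dy\le\frac{r+\mu(D)}{50}\,W(D).$$
Add (9), summed over $S$, and divide by $W(D)$. We get $\mu(D)\le2\,\mathbf E_{Q_D}g+(r+\mu(D))/50$, and hence
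$$\mu(D)\le3\,\mathbf E_{Q_D}g+r/25 .$$

*Step 4: comparison with independent margins.* Let $\Pi$ be a unit-rate Poisson process on $[n]\times\mathbb R$, and let $\Pi'$ be its restriction to $[n]\times[-r,r]$. Let $\mathcal A$ be the event that some $z\in D$ satisfies $z_i=x$ for every $(i,x)\in\Pi'$. This event is decreasing and has positive probability.

On $\mathcal A$, the process $\Pi'$ has at most one point for each $i$, so it is a pair $(S,y)$. The Poisson density is constant on such pairs, so the conditional law of $\Pi'$ given $\mathcal A$ is $Q_D$.

Extend $g$ to all point configurations by taking $h_i=\min\{|x|:(i,x)\text{ is a point}\}/400$. This extension is increasing. By the Harris inequality,
$$\mathbf E_{Q_D}g\le\mathbf Eg(\Pi')\le\mathbf Eg(\Pi).$$
For $\Pi$, the minima are independent and distributed as $\xi_i/2$. Hence $\mathbf Eg(\Pi)=\mathbf E\operatorname{sh}(D,\xi/800)$. ∎
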